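# Reflecting the block correlation measure: Sharp tail inequalities for calibrating the non-zero block selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-zero block selector ranks the coefficient blocks of a multi-response regression by a trace ratio $F$. It estimates the number of false selections by counting blocks in the opposite tail. The null law of $F$ depends on the unknown response covariance, and we ask which reflections of the threshold make this count conservative. Let $p\le m$ be the numerator and residual degrees of freedom. For Gaussian errors, we prove that $\mathbb P(F>1+\tau)\le\mathbb P(1/F>1+\mu)$ holds for every covariance matrix if and only if $\mu\le(p/m)\tau$. The original selector uses $\mu=2\tau$, and its false discovery rate can tend to one. For bounded condition numbers, we give an explicit reflection that is valid in finite samples and asymptotically exact. We also determine the optimal reflection on a dimension-free range of thresholds. On that range, the reciprocal reflection $\mu=\tau$ is valid for condition numbers below $2+\sqrt3$, and this constant is sharp. A corrected selector controls the false discovery rate in finite samples when the error groups are independent.

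## 1 Introduction

When both responses and covariates come in groups, a first task is to find the pairs of groups that are related. Liang and Yang (2024) study this task in the model
$$
Y_j=\sum_{k=1}^K X_kB_{kj}+E_j,\qquad j=1,\dots,J, \tag{1}
$$
where $Y_j$ is $n\times q_j$ and $X_k$ is $n\times p_k$. Their non-zero block selector (NBS) uses the correlation measure $\bar R^2_{kj}=1-1/F_{kj}$. Here $F_{kj}$ is the ratio of the fitted to the residual mean square when $Y_j$ is regressed on $X_k$, with both summed over the responses.

The threshold is calibrated without a reference distribution. Relevant blocks seldom have small $F_{kj}$, so the lower tail is used to estimate how many irrelevant blocks lie in the upper tail. The appeal is that no covariance matrix has to be estimated. Two examples show why this matters.

**Example 1. Gene pathways.** In the Arabidopsis study of Liang and Yang (2024), a response group consists of about twenty genes from one pathway, measured on 118 arrays. Their correlations are unknown and may be strong.

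**Example 2. Omitted blocks.** When $Y_j$ is regressed on $X_k$ alone, the other relevant groups act as noise. They add large eigenvalues to the covariance of $Y_j$, even if the errors are uncorrelated.

The null law of $F_{kj}$ is skewed, by an amount that depends on these eigenvalues. We therefore ask: *where must the lower cutoff be placed so that its null probability is at least that of the upper tail, whatever the covariance is?*

### 1.1 Related work

The ratio $F$ is the trace criterion of Dempster (1958), the Euclidean pseudo-$F$ of McArdle and Anderson (2001), and the statistic of Hummel et al. (2008). Its law is usually approximated by matching moments (Box, 1954) or by normal limits (Bai and Saranadasa, 1996). Exact tests can be obtained by simulating rotations of the data (Langsrud, 2005). These methods supply a reference distribution, but they do not order its two tails.

Exact inequalities for weighted gamma sums mostly compare different weights (Bock et al., 1987; Székely and Bakirov, 2003; Yu, 2017). For equal weights, Ghosh (1973) and Pinelis (2021) prove monotonicity in the degrees of freedom, and Harremoës (2016) compares gamma tails with normal tails of the same Chernoff exponent. The closest work for unequal weights is Jensen and Solomon (1972). They approximately symmetrize a positive quadratic form by raising it to the power $1-2r/3$, with $r$ as in (6) below. The same quantity appears in our Theorem 4, there within an exact inequality for a ratio. We know of no earlier finite-sample comparison of the two tails of $F$ for unequal eigenvalues.

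Our proofs integrate along a curve of steepest descent. This device is classical in numerical work on quadratic forms (Rice, 1980), and Kwaśnicki (2019) uses such curves to obtain positive representations for Lévy processes.

Calibration by the opposite tail underlies the knockoff threshold of Barber and Candès (2015), and the NBS takes it from Geng et al. (2023). The usual guarantees assume symmetry or an ordering of the null *densities* on the two sides (Lei and Fithian, 2018). Zhang (2026) shows that even exact marginal symmetry is insufficient under dependence.

### 1.2 Contributions and organization of the paper

First, we determine all reflections that are valid for every covariance matrix (Theorem 2). The optimal one has the form used by the NBS, with the constant $2$ replaced by $p_k/(n-p_k-1)$.

Second, we treat bounded condition numbers. Theorem 3 gives an explicit reflection with no asymptotic loss. Theorem 4 shows that, on a dimension-free range of thresholds, ordering the two Chernoff exponents orders the two probabilities themselves. This identifies the optimal reflection and the critical condition number $2+\sqrt3$ (Corollary 5).

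Third, we show that an ordering of tails suffices for the argument of Barber and Candès, which yields a corrected selector (Theorem 6).

Section 2 sets out the problem, Section 3 states the inequalities, and Section 4 determines the threshold. Section 5 concludes. All proofs are in the Appendix.

## 2 Model and reflection

Subsection 2.1 describes the null law of the block statistic. Subsection 2.2 defines valid reflections and examines the one used by the NBS.

### 2.1 Null law of the block statistic

Let $\Pi_1,\Pi_0$ be orthogonal projections of ranks $p,m\ge1$ with $\Pi_1\Pi_0=0$, and put
$$
F=\frac{\|\Pi_1Y_j\|_F^2/p}{\|\Pi_0Y_j\|_F^2/m},\qquad \rho=\frac pm .
$$
For the NBS, $\Pi_1$ projects on the centered columns of $X_k$ and $\Pi_0=I_n-n^{-1}\mathbf 1\mathbf 1^{\mathrm T}-\Pi_1$. Thus $p=p_k$ and $m=n-p_k-1$. Liang and Yang divide the numerator by $p-1$, while we use its rank $p$.

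**Assumption 1.** The rows of $E_j$ are independent $N(0,\Sigma_j)$ vectors with $\Sigma_j\ne0$, independent of the design, and $p\le m$.

If the rows of $Y_j$ are independent $N(0,\Sigma)$ vectors, independent of the projections, then
$$
F\overset d=\frac{U/p}{V/m},\qquad U=\sum_{i=1}^q\lambda_i\chi^2_{p,i},\quad V=\sum_{i=1}^q\lambda_i\chi^2_{m,i}. \tag{2}
$$
Here $\lambda_1,\dots,\lambda_q$ are the positive eigenvalues of $\Sigma$, and all the chi-square variables are independent. This law governs null blocks in three settings.

- **(a) Random design.** The covariate groups are mutually independent with i.i.d. centered Gaussian rows, and $B_{kj}=0$. Then (2) holds with $\Sigma$ the total covariance of $Y_j$. The numbers of groups and responses are unrestricted.
- **(b) Fixed design, marginal null.** Here $\Pi_1\mathbb EY_j=0$, as when the centered groups are orthogonal and $B_{kj}=0$. The denominator may be noncentral, so $F$ is stochastically smaller than (2). This preserves inequality (3) below.
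- **(c) Fixed design of full rank.** Let $\Pi_1$ project on $X_k$ adjusted for the other groups, and let $\Pi_0$ be the residual projection of the full model. Then (2) holds whenever $B_{kj}=0$, however correlated the groups are.

Unless stated otherwise, $F$ has the law (2) with $p\le m$. We write $\mathcal C_\kappa$ for the covariance matrices, of any dimension, with $\max_i\lambda_i/\min_i\lambda_i\le\kappa$.

### 2.2 Valid reflections

Suppose that blocks with $F>1+\tau$ are selected and blocks with $1/F>1+\mu$ are counted as controls, where $\tau,\mu\ge0$. We call $\mu$ *valid at $\tau$* if
$$
\mathbb P(F>1+\tau)\le\mathbb P(1/F>1+\mu). \tag{3}
$$
The expected number of controls then bounds the expected number of false selections, under any dependence between blocks. A larger $\mu$ gives a smaller estimate, so we seek the largest valid one.

The NBS selects when $1/F<\gamma$ and counts a control when $1/F>(2-\gamma)/\gamma$. With $1+\tau=1/\gamma$, this is $\mu=2\tau$. Its justification bounds $\mathbb P(1/F>2-\gamma)$ by $\mathbb P(1/F>(2-\gamma)/\gamma)$, but for $\gamma<1$ that inequality runs the other way. The error affects the procedure itself.

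**Proposition 1.** Fix $\alpha\in(0,1)$ and $2\le p\le m$. Let $K=1$, let all $B_{1j}=0$, and let the $E_j$ be independent with $\Sigma_j=I_q$. For every sufficiently large $q$, the NBS at level $\alpha$ has false discovery rate (FDR) tending to one as $J\to\infty$. This holds with either divisor, $p$ or $p-1$.

## 3 Optimal reflections under various situations

We first assume nothing about $\Sigma$, and then assume a bound on its condition number.

### 3.1 Arbitrary covariance

**Theorem 2.** Inequality (3) holds for every $\Sigma$, of every dimension, if and only if
$$
\mu\le\rho\tau .
$$
If $\mu>\rho\tau$, the ratio of the left side of (3) to the right side is unbounded over equicorrelation matrices.

In terms of the correlation measure, for every $\Sigma$ and $0\le u<1$,
$$
\mathbb P(\bar R^2>u)\le\mathbb P\Big(\bar R^2<-\frac pm\cdot\frac u{1-u}\Big),
$$
and the constant $p/m$ cannot be improved at any $u>0$. At $u=0$, this says that a null block has a negative measure with probability at least one half.

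**Remark 1.** The price of knowing nothing about $\Sigma$ is exactly a factor $m/p$ in the threshold. Multiplying the control count by a constant cannot remove it. When $p<m$, both natural symmetries fail. The map $F\mapsto1/F$ corresponds to $\mu=\tau$ and fails at every $\tau>0$. The map $\bar R^2\mapsto-\bar R^2$ corresponds to $\mu=\tau/(1+\tau)$ and fails for $0<\tau<m/p-1$.

### 3.2 Bounded condition number

**Theorem 3.** For every $\Sigma\in\mathcal C_\kappa$ and every $\tau\ge0$, inequality (3) holds with $\mu$ equal to
$$
\mu_\kappa(\tau)=\max\Big\{\rho\tau,\ \frac{\tau}{1+\frac32(1-\rho)\kappa\tau}\Big\}. \tag{4}
$$

**Remark 2.** Let $pq\to\infty$ within $\mathcal C_\kappa$, and put $v^2=2(1/p+1/m)\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2$. Then $v\to0$, and the theorems of Lyapunov and Slutsky give
$$
(F-1)/v\to N(0,1)\quad\text{in distribution}. \tag{5}
$$
At $\tau=uv$ with $u>0$ fixed, both sides of (3) therefore tend to $1-\Phi(u)$ under (4). The factor $m/p$ has disappeared.

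### 3.3 The exact reflection and the critical condition number

Define the Chernoff exponents
$$
I_+(\tau)=-\log\inf_{s\ge0}\mathbb Ee^{s\{U/p-(1+\tau)V/m\}},\qquad
I_-(\tau)=-\log\inf_{s\ge0}\mathbb Ee^{s\{V/m-(1+\tau)U/p\}}.
$$
Both increase continuously from $0$ to $\infty$. Put
$$
\mu_\Sigma=I_-^{-1}\circ I_+,\qquad r=\frac{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^3}{(\operatorname{tr}\Sigma^2)^2}. \tag{6}
$$

**Theorem 4.** For each $\kappa\ge1$ there is $\tau_\kappa>0$ such that the following hold for all $p\le m$, all $\Sigma\in\mathcal C_\kappa$ and all $0<\tau\le\tau_\kappa$.

1. Inequality (3) holds with $\mu=\mu_\Sigma(\tau)$.
2. If $\mu>\mu_\Sigma(\tau)$, it fails for the covariance $\Sigma\otimes I_N$ when $N$ is large.
3. With an implied constant depending only on $\kappa$,
$$
\frac1{\mu_\Sigma(\tau)}-\frac1\tau=\frac{1-\rho}{1+\rho}\Big\{\frac{2r}3-1+O(\tau)\Big\}.
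$$

Part 1 has no error term and applies even when $p=q=1$. Since $\tau_\kappa$ does not depend on the dimensions, the range extends to tail probabilities that are exponentially small in $pq$.

**Corollary 5.** For $0<\tau\le\tau_\kappa$, the largest $\mu$ that is valid throughout $\mathcal C_\kappa$ is $\mu^*_\kappa(\tau)=\inf_{\Sigma\in\mathcal C_\kappa}\mu_\Sigma(\tau)$, and
$$
\frac1{\mu^*_\kappa(\tau)}-\frac1\tau=\frac{1-\rho}{1+\rho}\Big\{\frac{\kappa^2-4\kappa+1}{6\kappa}+O(\tau)\Big\}.
$$
In particular, after decreasing $\tau_\kappa$ if necessary, the following hold for $1<t\le1+\tau_\kappa$.

- If $\kappa<2+\sqrt3$, then $\mathbb P(F>t)\le\mathbb P(F<1/t)$ for all $p\le m$ and all $\Sigma\in\mathcal C_\kappa$.
- If $\kappa>2+\sqrt3$, then for each such $t$ and all $p<m$, some $\Sigma\in\mathcal C_\kappa$ violates this inequality.

**Remark 3.** For large $\kappa$, the corollary shows that the coefficient $\frac32(1-\rho)\kappa$ in (4) is optimal up to an absolute constant.

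## 4 Determination of the threshold

Inequality (3) concerns a fixed threshold. A threshold chosen from the data also requires a condition on the dependence between blocks (Zhang, 2026).

**Assumption 2.** The design is fixed, null blocks are defined as in setting (b) or (c), and $E_1,\dots,E_J$ are independent.

For block $(k,j)$, take $\mu_{kj}(\tau)=\rho\tau$ with that block's $\rho$, or take (4) if its condition number has a known bound. Blocks with the same $j$ are dependent, so we combine the covariate groups through the e-values of Ren and Barber (2024) and the e-BH rule of Wang and Ramdas (2022).

**Algorithm 1. Block selection with a valid reflection**

*Input:* the statistics $F_{kj}$ and levels $\alpha',\alpha\in(0,1)$.

1. For each $k$, let $N_k^+(\tau)=\#\{j:F_{kj}>1+\tau\}$ and $N_k^-(\tau)=\#\{j:1/F_{kj}>1+\mu_{kj}(\tau)\}$.
2. Let $\hat\tau_k=\min\{\tau\ge0:1+N_k^-(\tau)\le\alpha'N_k^+(\tau)\}$, with $\min\emptyset=\infty$.
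3. Let $e_{kj}=J\,\mathbf 1\{F_{kj}>1+\hat\tau_k\}/\{1+N_k^-(\hat\tau_k)\}$.
4. Find the largest $R\ge1$ such that at least $R$ blocks have $e_{kj}\ge KJ/(\alpha R)$.

*Output:* those $R$ blocks, or no block if there is no such $R$.

**Theorem 6.** Under Assumptions 1 and 2, the set $\{j:F_{kj}>1+\hat\tau_k\}$ has FDR at most $\alpha'$ for each $k$. The output of Algorithm 1 has FDR at most $\alpha$ over all $KJ$ blocks.

## 5 Conclusion

We have determined how the lower tail of the block correlation measure can calibrate its upper tail. For an arbitrary covariance, the optimal reflection is $(p/m)\tau$. For a bounded condition number and thresholds in a fixed neighborhood of one, it is obtained by matching Chernoff exponents.

The results assume Gaussian errors and a nonrandom scaling of the responses, and they do not cover screening of covariates within a block. We have not determined whether $\kappa\le2+\sqrt3$ makes the reciprocal reflection valid at *all* thresholds.

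## Appendix: Proofs

### A.1 A variation formula

For $a>0$, let $U_a=\sum_i\lambda_i\Gamma_i$, where the $\Gamma_i$ are independent gamma variables of shape $a$ and scale one. Let $U'_b$ be an independent sum of the same kind with shape $b$, and put
$$
\Psi(a,b,t)=\mathbb P(U_a/a>tU'_b/b).
$$
With $a_0=p/2$ and $b_0=m/2$, inequality (3) reads $\Psi(a_0,b_0,1+\tau)\le\Psi(b_0,a_0,1+\mu)$. We will join these two points by a path on which $\Psi$ does not decrease.

Throughout, $t=1+\tau>1$, $\sigma=a/b$ and $c=t\sigma$. The case $\tau=0$ follows by continuity. The cumulant function of $U_a-cU'_b$ is
$$
\Lambda(z)=-a\sum_i\log(1-\lambda_iz)-b\sum_i\log(1+c\lambda_iz).
$$
It is analytic off the two real rays outside $(-1/(c\lambda_{\max}),1/\lambda_{\max})$. On that interval it is strictly convex and tends to infinity at both ends. Since $\Lambda'(0)<0$, its minimizer $x_0$ is positive. Put $I(a,b,t)=-\Lambda(x_0)$.

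The derivative $\Lambda'$ is a sum of terms $\beta/(\zeta-z)$ with $\beta>0$ and $\zeta$ real, so $\operatorname{Im}\Lambda'>0$ in the upper half-plane. For $y>0$, the function $x\mapsto\operatorname{Im}\Lambda(x+iy)$ therefore increases strictly from $-\pi qb$ to $\pi qa$. Let $x(y)$ be its unique zero, and put $z(y)=x(y)+iy$.

The implicit function theorem, applied to $y^{-1}\operatorname{Im}\Lambda(x+iy)$, shows that $x(y)$ is smooth on $[0,\infty)$ with $x(0)=x_0$. Along the curve $\Lambda$ is real, and for $y>0$,
$$
\frac d{dy}\Lambda(z(y))=-\frac{|\Lambda'|^2}{\operatorname{Im}\Lambda'}<0. \tag{7}
$$

For a point $z=x+iy$ of the curve, define
$$
g(v)=\frac{-\arg(1-vz)}{vy}=\int_0^1\frac{ds}{|1-svz|^2},\qquad \bar g(v)=\int_0^1g(sv)\,ds .
$$
At $y=0$ this means $g(v)=1/(1-vx_0)$ for $v\le\lambda_{\max}$. Write $g_+=g(\lambda)$ and $g_-=g(-c\lambda)$, and define $\bar g_\pm$ in the same way. Let $\langle\cdot\rangle$ denote the average over the eigenvalues with weights proportional to $\lambda_i$. The equation $\operatorname{Im}\Lambda=0$ becomes
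$$
\langle g_+\rangle=t\langle g_-\rangle. \tag{8}
$$
Finally, put
$$
G(y)=\frac{\langle\bar g_--g_-\rangle}{\langle g_-\rangle},\qquad
L(y)=\frac{\langle g_+-\bar g_+\rangle}{\langle g_+\rangle}.
$$

**Lemma A.1.** Let dots denote derivatives along a smooth path of $(a,b,t)$, and let
$$
D(y)=-\frac{\dot a}aL(y)-\frac{\dot b}bG(y)-\frac{\dot t}t .
$$
Then $\dot\Psi=\int_0^\infty D(y)w(y)\,dy$ for a positive function $w$. Moreover, $-\dot I$ is a positive multiple of $D(0)$.

*Proof.* Laplace inversion gives $\Psi=(2\pi i)^{-1}\int e^{\Lambda(z)}z^{-1}dz$ along $\operatorname{Re}z=x_0$. At infinity, $|e^\Lambda|=O(|z|^{-q(a+b)})$ and $\dot\Lambda=O(\log|z|)$. We may therefore differentiate under the integral with the line held fixed:
$$
\dot\Psi=\frac1{2\pi i}\int e^{\Lambda}H'\,dz,\qquad H(z)=\int_0^1\dot\Lambda(sz)\,\frac{ds}s .
$$
The same bounds show that integrals over horizontal segments at heights $\pm R$ vanish as $R\to\infty$. Hence we can move the contour to the curve $z(y)$ and its conjugate, where $e^\Lambda$ is real. Conjugate symmetry and integration by parts give
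$$
\dot\Psi=\frac1\pi\int_0^\infty\operatorname{Im}H(z(y))\Big\{-\frac d{dy}e^{\Lambda(z(y))}\Big\}dy .
$$
The boundary terms vanish because $H(x_0)$ is real and $H=O(\log^2|z|)$.

From the definition of $H$,
$$
\operatorname{Im}H=y\operatorname{tr}\Sigma\,\{\dot a\langle\bar g_+\rangle-\dot b\,c\langle\bar g_-\rangle-b\dot c\langle g_-\rangle\}
=ay\operatorname{tr}\Sigma\,\langle g_+\rangle D(y).
$$
The second equality uses (8), $bc=at$ and $\dot c/c=\dot t/t+\dot a/a-\dot b/b$. Together with (7), this proves the first claim.

Since $\Lambda'(x_0)=0$, we have $-\dot I=\dot\Lambda(x_0)=x_0H'(x_0)=x_0\lim_{y\downarrow0}y^{-1}\operatorname{Im}H(z(y))$. This proves the second claim. ∎

### A.2 Bounds along the curve

Let $f=1/g$. The function $\psi(v)=v/\arctan v$ increases strictly on $[0,\infty)$ from $\psi(0)=1$.

**Lemma A.2.** Let $y>0$.

1. The function $f$ is convex on $\mathbb R$, with $f(0)=1$ and $f'(0)=-x$.
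2. For $v>0$, the difference $g(v)-g(-v)$ has the sign of $x$, and $vg(-v)$ is increasing.
3. If $xv<1$, then $f(v)=(1-xv)\,\psi\big(|v|y/(1-xv)\big)$.

*Proof.* Write $1-v\bar z=Re^{i\theta}$ with $|\theta|<\pi$. Then $f(v)=R\varphi(\theta)$, where $\varphi(\theta)=\sin\theta/\theta$. As a function on the slit plane, $R\varphi(\theta)$ has Hessian eigenvalues $0$ and
$$
\frac{\varphi+\varphi''}R=\frac{2(\sin\theta-\theta\cos\theta)}{R\theta^3}>0 .
$$
The line $v\mapsto1-v\bar z$ avoids the slit, so $f$ is convex. The other claims follow directly from the two formulas for $g$. ∎

Put $h=f(-c\lambda)-1$ and $d=1-f(\lambda)<1$. By convexity, $f(-sc\lambda)\le1+sh$ and $f(s\lambda)\le1-sd$ for $0\le s\le1$. Jensen's inequality then gives $\bar g_-\ge(1+h/2)^{-1}$ and $\bar g_+\ge(1-d/2)^{-1}$. Equivalently,
$$
\bar g_--g_-\ge g_-\frac h{2+h},\qquad g_+-\bar g_+\le g_+\frac d{2-d}. \tag{9}
$$

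**Lemma A.3.** Let $\Sigma\in\mathcal C_\kappa$ and $y>0$.

1. If $a\le b$, then $x\ge0$ and $G(y)\ge\dfrac{c\tau}{2(1+c)}\max\{0,\,1-\tfrac32\kappa\tau\}$.
2. If $a\ge b$, then $L(y)\le\dfrac\tau t\min\Big\{1,\dfrac{1+2\kappa\tau}{2(1+c)}\Big\}$.

*Proof of part 1.* Here $c\le t$. Suppose that $x<0$, so that $g$ decreases on $[0,\infty)$. If $c\le1$, then $g_+\le g(c\lambda)<g_-$. If $c>1$, then $g_+<g(-\lambda)\le cg_-\le tg_-$. Both cases contradict (8). Thus $x\ge0$, and $h\ge cx\lambda\ge0$ by convexity.

Let $\langle\cdot\rangle_-$ denote the average reweighted by $g_-$. By (9),
$$
G\ge\langle h/(2+h)\rangle_-\ge0. \tag{10}
$$
It remains to treat $\kappa\tau<2/3$. Put $\xi=\kappa\tau/(1+c)$. If $x\lambda_{\max}\ge\xi$, then $h\ge c\tau/(1+c)$ at every eigenvalue. Hence
$$
G\ge\frac{c\tau}{2(1+c)+c\tau}\ge\frac{c\tau}{2(1+c)}\Big(1-\frac\tau2\Big),
$$
which suffices.

Now let $x\lambda_{\max}<\xi$, and put $\delta=g_+/g_--1$. By (8), $\langle\delta\rangle_-=\tau$. From $f(\lambda)\ge1-x\lambda$ and $x\lambda\le h/c$ we get
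$$
\delta\le\frac{(1+1/c)h}{1-\xi}.
$$
We also have $g_-\ge g(-\lambda)/t$. This follows from the monotonicity of $g$ on $(-\infty,0]$ if $c\le1$, and from Lemma A.2(2) if $1<c\le t$. Lemma A.2(3) gives $g(\lambda)/g(-\lambda)\le(1+\xi)/(1-\xi)$. Therefore
$$
\delta\le t\,\frac{1+\xi}{1-\xi}-1=\frac{(1+1/c)h_0}{1-\xi},\qquad h_0=\frac c{1+c}\{\tau+(t+1)\xi\}.
$$
Combining the two bounds on $\delta$,
$$
\frac h{2+h}\ge\frac{\min(h,h_0)}{2+h_0}\ge\frac{c(1-\xi)}{(1+c)(2+h_0)}\,\delta .
$$
By (10), $G\ge\frac{c\tau}{2(1+c)}(1-\xi-h_0/2)$. Finally, since $t<2$,
$$
\xi+\frac{h_0}2\le\kappa\tau\Big\{\frac1{1+c}+\frac c{2(1+c)}+\frac{3c}{2(1+c)^2}\Big\}\le\frac{11}8\kappa\tau .
$$

*Proof of part 2.* Here $c\ge t$. If $d\le0$ at every eigenvalue, then $L\le0$ by (9). Otherwise $x>0$, and $g_-\le g(-\lambda)\le g_+$ at every eigenvalue.

Where $d>0$, convexity gives $h\ge cd$, so $g_+-g_-\ge g_+(1+c)d/(1+cd)$. By (9),
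$$
g_+-\bar g_+\le\frac{1+cd}{(1+c)(2-d)}(g_+-g_-)\le\frac{1+(2c+1)d}{2(1+c)}(g_+-g_-). \tag{11}
$$
The last step is equivalent to $(2c+1)d(1-d)\ge0$. Where $d\le0$, the left side of (11) is nonpositive. Since $d<1$ and $\langle g_+-g_-\rangle/\langle g_+\rangle=\tau/t$, we obtain $L\le\tau/t$.

For the other bound, write
$$
\lambda(g_+-tg_-)=\int_0^\lambda\{|1-sz|^{-2}-t|1+csz|^{-2}\}\,ds .
$$
The integrand has the sign of $1-t+2(c+t)xs+(c^2-t)|z|^2s^2$, which increases in $s\ge0$. If the integral were positive at $\lambda_{\min}$, it would be positive at every eigenvalue, contrary to (8). Thus
$$
g_+\le tg_-\quad\text{at }\lambda=\lambda_{\min}. \tag{12}
$$
The function $d(\lambda)$ is concave and vanishes at zero. Hence $d(\lambda)>0$ implies $d_*:=d(\lambda_{\min})\ge d(\lambda)/\kappa>0$. By (12), $(1+cd_*)/(1-d_*)\le t$, that is, $d_*\le\tau/(c+t)$. Consequently $(2c+1)d\le2\kappa\tau$ at every eigenvalue, and (11) finishes the proof. ∎

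The next lemma says that, for small $\tau$, the real point of the curve is the least favorable one.

**Lemma A.4.** For each $\kappa$ there is $\tau_1\in(0,1]$ such that the following hold for $\Sigma\in\mathcal C_\kappa$, $0<\tau\le\tau_1$ and all $y>0$.

1. If $a\le b$, then $G(y)\ge G(0)$ and $0\le G(0)\le c\tau$.
2. If $a\ge b$, then $L(y)\le L(0)$ and $L(0)\ge0$.

*Proof.* Scale so that $\lambda_{\min}=1$, and put $m_i=\langle\lambda^i\rangle\in[1,\kappa^i]$. Both $G(0)$ and $L(0)$ are nonnegative because $x_0>0$. With $s=y^2$,
$$
g(v)=\sum_{l\ge0}\frac{\operatorname{Im}z^{l+1}}{(l+1)y}v^l=1+xv+\Big(x^2-\frac s3\Big)v^2+\cdots .
$$
The coefficients are polynomials in $(x,s)$, and the series converges for complex $x,s$ with $|v|(|x|+|s|^{1/2})<1$.

*Part 1.* Regard $c\in[0,2]$ and the spectrum as parameters. The two functions below are analytic in $(x,s,\tau)$ and uniformly bounded on a polydisc about zero that depends only on $\kappa$. Their linear terms are
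$$
\langle g_+-tg_-\rangle=(1+c)m_1x-\tfrac13(1-c^2)m_2s-\tau+\cdots,\qquad
G/c=\tfrac12m_1x+\tfrac29cm_2s+\cdots .
$$
Since $(1+c)m_1\ge1$, the implicit function theorem and Cauchy's estimates solve (8) for $x$ on a uniform neighborhood of $(s,\tau)=(0,0)$. By uniqueness, the solution is $x(y)$. Substitution gives
$$
\frac Gc=\frac\tau{2(1+c)}+\frac{(3+c)m_2}{18}\,s+\cdots,
$$
with uniformly bounded second derivatives. Thus there are $y_1,\tau_1>0$, depending only on $\kappa$, such that for $\tau\le\tau_1$ we have $G(0)\le c\tau$ and $G$ increases on $[0,y_1]$.

Let $y\ge y_1$. Because $x\ge0$, we have $f(-c\lambda)\ge\psi(cy)$. If $c\ge1/2$, this gives $h\ge\psi(y_1/2)-1$. If $c<1/2$ and $\kappa x<1$, Lemma A.2(3) gives
$$
\frac{g_+}{g_-}\le\frac{1+\kappa x}{1-\kappa x}\,\vartheta,\qquad \vartheta=\sup_{v\ge y_1}\frac{\psi(v/2)}{\psi(v)}<1 .
$$
By (8), the right side exceeds one. Hence for $c<1/2$ we always have $\kappa x\ge(1-\vartheta)/(1+\vartheta)$, and $h\ge cx$. In both cases, (10) bounds $G(y)/c$ below by a positive constant depending only on $\kappa$. After decreasing $\tau_1$, we get $G(y)\ge c\tau\ge G(0)$.

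*Part 2.* Use the variables $\tilde x=cx$ and $\tilde s=c^2y^2$, and the parameter $\varepsilon=1/c\in[0,1]$. Now
$$
\langle g_+-tg_-\rangle=(1+\varepsilon)m_1\tilde x+\tfrac13(1-\varepsilon^2)m_2\tilde s-\tau+\cdots,\qquad
cL=\tfrac12m_1\tilde x-\tfrac29\varepsilon m_2\tilde s+\cdots .
$$
The same argument gives
$$
cL=\frac\tau{2(1+\varepsilon)}-\frac{(3+\varepsilon)m_2}{18}\,\tilde s+\cdots .
$$
So for small $\tau$, the function $L$ decreases in $y$ while $cy\le y_2$, where $y_2>0$ depends only on $\kappa$.

Suppose that $cy\ge y_2$ and $L(y)>0$. The proof of Lemma A.3(2) shows that $x>0$, that $g_+>1$ at $\lambda_{\min}$, and that (12) holds. Hence $t\ge f(-c)\ge\psi(y_2)$. This is impossible once $\tau_1<\psi(y_2)-1$. Therefore $L(y)\le0\le L(0)$ whenever $cy\ge y_2$. ∎

### A.3 Proofs of the main results

We use a path with two legs, parametrized by $\sigma=a/b$.

- On the first leg, $a=a_0$ and $b$ falls from $b_0$ to $a_0$, so $\sigma$ runs from $\rho$ to $1$.
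- On the second leg, $b=a_0$ and $a$ rises from $a_0$ to $b_0$, so $\sigma$ runs from $1$ to $1/\rho$.

Let $\tau(\sigma)$ start at the given threshold $\tau_0>0$. By Lemma A.1, inequality (3) holds at $\tau_0$ with $\mu=\tau(1/\rho)$ provided that, for all $y>0$,
$$
\frac{d\log t}{d\log\sigma}\le G(y)\ \text{ on the first leg},\qquad
\frac{d\log t}{d\log\sigma}\le-L(y)\ \text{ on the second leg}. \tag{13}
$$

**Proof of Proposition 1.** Choose $u>0$ with $1-\Phi(2u)<\alpha\{1-\Phi(u)\}$. By (5) and continuity, for large $q$ there are $0<\tau'<\tau''$ with
$$
\mathbb P(1/F>1+2\tau')<\alpha\,\mathbb P(F>1+\tau'').
$$
Multiplying $F$ by $p/(p-1)$ preserves this inequality. By the law of large numbers, with probability tending to one, every threshold in $[\tau',\tau'']$ has an estimated error rate below $\alpha$ and selects at least one block. With probability tending to one, this interval also contains an observed value of $F-1$, so the NBS stops with a nonempty selection. All its selections are false. ∎

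**Proof of Theorem 2.** Take $\tau=\tau_0$ on the first leg and $\tau=\tau_0/\sigma$ on the second. The derivatives in (13) are $0$ and $-\tau/t$. Lemma A.3 gives $G\ge0$ and $L\le\tau/t$ for every $\Sigma$. Hence $\rho\tau_0$ is valid, and so is every smaller value.

For the converse, let $\Sigma=(1-\epsilon)I_q+\epsilon\mathbf 1\mathbf 1^{\mathrm T}$ and $M=(1-\epsilon)/\epsilon$. As $q\to\infty$, $F$ converges in distribution to the continuous variable
$$
F_\infty=\frac{M+\chi^2_p/p}{M+\chi^2_m/m}.
$$
As $M\to\infty$,
$$
\begin{aligned}
\mathbb P(F_\infty>1+\tau)&\ge\mathbb P(\chi^2_m\le m)\,\mathbb P\{\chi_p^2>p(M\tau+1+\tau)\}=e^{-p\tau M/2+o(M)},\\
\mathbb P(1/F_\infty>1+\mu)&\le\mathbb P(\chi^2_m>m\mu M)=e^{-m\mu M/2+o(M)}.
\end{aligned}
$$
The ratio diverges if $m\mu>p\tau$. ∎

**Proof of Theorem 3.** On the first and second legs, respectively, define $\tau(\sigma)>0$ by
$$
\frac1{\tau(\sigma)}-\frac{3\kappa}2=\Big(\frac1{\tau_0}-\frac{3\kappa}2\Big)\sqrt{\frac{1+\rho}{1+\sigma}},\qquad
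\frac1{\tau(\sigma)}+2\kappa=\Big(\frac1{\tau(1)}+2\kappa\Big)\sqrt{\frac{2\sigma}{1+\sigma}} .
$$
The derivatives in (13) are
$$
\frac\tau t\cdot\frac{\sigma(1-\frac32\kappa\tau)}{2(1+\sigma)}\qquad\text{and}\qquad-\frac\tau t\cdot\frac{1+2\kappa\tau}{2(1+\sigma)} .
$$
Since $t>1$ and $c\ge\sigma$, Lemma A.3 gives (13). At the end of the path,
$$
\frac1{\tau(1/\rho)}=\frac1{\tau_0}+\frac{7\kappa}2\Big(\sqrt{\frac2{1+\rho}}-1\Big)\le\frac1{\tau_0}+\frac32(1-\rho)\kappa .
$$
The last step uses convexity in $\rho$ and $\frac72(\sqrt2-1)<\frac32$. Together with Theorem 2, this proves that (4) is valid. ∎

**Proof of Theorem 4.** *Part 1.* We have $I_+(\tau)=I(a_0,b_0,1+\tau)$ and $I_-(\tau)=I(b_0,a_0,1+\tau)$. Choose $\tau(\sigma)$ so that $I$ is constant along the path. This function is smooth on each leg because $\partial_tI>0$, and it ends at $\mu_\Sigma(\tau_0)$.

By Lemma A.1, $D(0)=0$ along the path. The derivatives in (13) are therefore $G(0)$ and $-L(0)$, and Lemma A.4 gives (13) as long as $\tau\le\tau_1$. In that range, $d\tau/d\sigma\le t^2\tau\le4\tau$ on the first leg, and $\tau$ does not increase on the second. So the path stays in the range whenever $\tau_0\le e^{-4}\tau_1$.

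*Part 2.* For the covariance $\Sigma\otimes I_N$, the pair $(U,V)$ is a sum of $N$ independent copies. By Cramér's theorem, the two sides of (3) are $e^{-NI_+(\tau)+o(N)}$ and $e^{-NI_-(\mu)+o(N)}$. If $\mu>\mu_\Sigma(\tau)$, then $I_-(\mu)>I_+(\tau)$, so (3) fails for large $N$.

*Part 3.* With the scaling and the moments $m_i$ of Lemma A.4, we have $r=m_2/m_1^2$ and
$$
\begin{aligned}
\frac{I_+(\tau)}{a_0\operatorname{tr}\Sigma}&=\sup_s\big\langle\lambda^{-1}\{\log(1-s\lambda)+\rho^{-1}\log(1+\rho ts\lambda)\}\big\rangle,\\
\frac{I_-(\tau)}{a_0\operatorname{tr}\Sigma}&=\sup_s\big\langle\lambda^{-1}\{\rho^{-1}\log(1-\rho s\lambda)+\log(1+ts\lambda)\}\big\rangle .
\end{aligned}
$$
The functions being maximized are strictly concave in $s$. They are analytic for small $(s,\tau)$ and for $\rho$ near $[0,1]$, uniformly over $\mathcal C_\kappa$. Put $\eta=(1-\rho)/(1+\rho)$. Expansion to third order shows that the two suprema are
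$$
\frac{\tau^2}{2m_1(1+\rho)}\Big\{1-\Big(\frac{2\rho}{1+\rho}+\frac{2r\eta}3\Big)\tau+O(\tau^2)\Big\}
$$
and
$$
\frac{\tau^2}{2m_1(1+\rho)}\Big\{1-\Big(\frac2{1+\rho}-\frac{2r\eta}3\Big)\tau+O(\tau^2)\Big\}.
$$
Taking square roots and inverting gives
$$
\frac1{\mu_\Sigma(\tau)}-\frac1\tau=\eta\Big(\frac{2r}3-1\Big)+\tau\,Q(\tau,\rho),
$$
where $Q$ is analytic and uniformly bounded on a fixed complex neighborhood of $\{0\}\times[0,1]$. At $\rho=1$ we have $I_+=I_-$, so $Q(\tau,1)=0$. Cauchy's estimates then give $Q=O(1-\rho)$, as required. ∎

**Proof of Corollary 5.** The class $\mathcal C_\kappa$ is closed under $\Sigma\mapsto\Sigma\otimes I_N$, so parts 1 and 2 of Theorem 4 identify $\mu^*_\kappa$. From $\langle(\kappa-\lambda)(\lambda-1)\rangle\ge0$ we get Kantorovich's bound
$$
r\le\frac{(1+\kappa)m_1-\kappa}{m_1^2}\le\frac{(1+\kappa)^2}{4\kappa}.
$$
It is approached by the eigenvalues $1$ and $\kappa$ with multiplicities in a ratio tending to $\kappa^2:1$. Part 3 of Theorem 4 now gives the expansion. On $[1,\infty)$, the polynomial $\kappa^2-4\kappa+1$ changes sign exactly at $2+\sqrt3$. ∎

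**Proof of Theorem 6.** Fix $k$ and omit it from the notation. Each $\mu_j$ is an increasing bijection of $[0,\infty)$. Put $W_j=F_j-1$ if $F_j\ge1$, and $W_j=-\mu_j^{-1}(1/F_j-1)$ otherwise. The $W_j$ are independent, and $N^\pm(\tau)=\#\{j:\pm W_j>\tau\}$.

For a null $j$, the distribution function of $W_j$ is continuous and strictly increasing. Inequality (3) says that $W_j$ is stochastically smaller than $-W_j$. Its quantile function therefore satisfies $Q_j(u)\le-Q_j(1-u)$. Generate $W_j$ from a uniform variable $u_j$ on $(0,1/2)$ and a fair coin: take $w_j=Q_j(1-u_j)$ on heads, and $Q_j(u_j)\le-w_j$ on tails.

Condition on the non-null statistics, on all $u_j$, and on the coins of the nulls with $w_j\le0$. Order the remaining nulls so that $w_1>\dots>w_{n_0}>0$. Let $S_i$ be the number of heads among the first $i$, and put $i(\tau)=\#\{i:w_i>\tau\}$. At threshold $\tau$ there are $S_{i(\tau)}$ false selections, and $N^-(\tau)\ge i(\tau)-S_{i(\tau)}$.

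For $\tau<w_i$, both counts $N^\pm(\tau)$ are determined by $S_i,\dots,S_{n_0}$. Hence so is the event $\{i(\hat\tau)\ge i\}=\{\hat\tau<w_i\}$, and $i(\hat\tau)$ is a stopping time for this reverse filtration. For fair coins, $S_i/(1+i-S_i)$ is a reverse supermartingale with mean at most one (Barber and Candès, 2015). Optional stopping gives
$$
\mathbb E\,\frac{\#\{\text{null }j:F_j>1+\hat\tau\}}{1+N^-(\hat\tau)}\le1 .
$$
The definition of $\hat\tau$ now gives the first claim.

Summing this bound over $k$ gives $\sum_{\text{null}}\mathbb Ee_{kj}\le KJ$. Every selected block has $1/R\le\alpha e_{kj}/(KJ)$. The false discovery proportion is thus at most $\alpha(KJ)^{-1}\sum_{\text{null}}e_{kj}$, and taking expectations gives the second claim. ∎
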